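# Attaining the Nuisance-Adjusted Design Bound with High-Dimensional Judge Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language model (LLM) judges supply inexpensive preference labels, but their bias must be estimated together with the human reward. Du et al. (2026) showed that, for a fixed number $k$ of parameters, their Nuisance-Adjusted Optimal Design (NAOD) criterion is the local asymptotic minimax policy risk. We determine how large $k$ can be. For every fixed selection of $n$ comparisons with bounded logits and maximum leverage $h\le c/\log n$, we construct a polynomial-time estimator whose mean-squared-error matrix is at most $1+Ch$ times the inverse Fisher information. The estimator averages likelihood fits with random complex weights. It gives a finite-sample policy-risk bound with leading constant one, uniformly in the parameter, and allows $k$ to be of order $n/\log n$. We also extend the minimax lower bound to growing dimension. Finally, we show that the logarithm is necessary. In an explicit judge model, $Ck\log k$ judge labels suffice to attain the NAOD value, whereas $ck\log k$ judge labels, under any fixed allocation, leave the leading minimax risk at its human-only value.

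## 1 Introduction

Reward models are learned from pairwise preferences, and LLM judges can provide many more such labels than human annotators. A judge need not share the preferences of the target population. Du et al. (2026) therefore model its deviation as a nuisance parameter and select comparisons by a policy-weighted inverse-information criterion. Their main result, Theorem 4.1, identifies this criterion with the local asymptotic minimax policy risk. The dimensions are fixed in that theorem, and attainment requires trusted labels to form a nonvanishing fraction of the sample.

Fixed dimension is a real restriction. An omitted deviation biases the learned reward, so a credible judge model may need many parameters. Fisher information accounts for the variance caused by estimating them, but not for the bias of a nonlinear fit. For maximum likelihood, this bias can match the standard error once $k$ is of order $\sqrt n$ (Portnoy, 1988; Lin et al., 2024). Beyond that point, it is unclear whether the design criterion describes a risk that any estimator achieves.

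We show that it does, up to dimension of order $n/\log n$. Our estimator multiplies each term of the score equation by an independent complex weight whose first moment is one and whose higher moments all vanish. Averaging the solutions cancels the bias to every order, outside an event of very small probability.

We make three contributions:

- We prove finite-sample attainment of the NAOD value under a leverage condition. The result needs no random design, repeated comparisons, sparsity, preliminary estimate, or minimum trusted fraction.
- We prove a matching minimax lower bound when both the target and nuisance dimensions grow. We also show that any allocation can be adjusted to control the leverage of its judge comparisons at vanishing relative cost.
- We prove that the leverage condition is sharp up to its constant.

## 2 Related Work

**Preference acquisition and fixed designs.** The model, loss, and criterion are those of Du et al. (2026). Chaudhuri et al. (2015) give finite-sample guarantees for information-based active learning and stabilize their sampling distribution by mixing. For fixed-design logistic regression, Jun et al. (2021) bound each linear contrast to within a constant factor of its information scale. They require leverage of order at most $1/k$, which forces $n\gtrsim k^2$. Li and Xu (2026) analyze the Bradley–Terry maximum likelihood estimator for arbitrary fixed designs. They retain its second-order bias and obtain minimax rates up to logarithmic and constant factors. We obtain leading constant one at leverage of order $1/\log n$.

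**Bias reduction in growing dimension.** For i.i.d. data, Lin et al. (2024) show that the jackknife gives root-$n$ inference for Z-estimators when $n\gg k^{3/2}$, up to logarithms. Bonhomme et al. (2024) construct estimating equations that are orthogonal to any prescribed order. The closest dimension range we know is that of Chang and Kuchibhotla (2026), who obtain efficiency for analytic functionals of an i.i.d. mean when $k\log^2 n=o(n)$. They allow heavy tails but assume operator-norm bounds on derivatives of every order, so the settings are not nested. Our result covers deterministic logistic designs, uses one logarithm, and shows that this logarithm cannot be removed.

**Complex perturbations and moment matching.** Adding imaginary Gaussian noise to remove bias is an established measurement-error technique (Stefanski, 1989; Stefanski and Cook, 1995). Real random score weights appear in the weighted likelihood bootstrap (Newton and Raftery, 1994). Eliminating terms with repeated observation indices underlies U-statistic corrections (Robins et al., 2008). Our weights draw on all three ideas, although we know of no earlier use of this construction. The impossibility proof uses moment-matched priors, as in Lepski et al. (1999) and Cai and Low (2011).

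## 3 Problem Setting

**Human and judge preferences.** A comparison has reward feature $X\in\mathbb R^d$ and deviation feature $W\in\mathbb R^r$. With $\sigma(u)=(1+e^{-u})^{-1}$, a human label has mean $\sigma(X^\top\theta)$ and a judge label has mean $\sigma(X^\top\theta+W^\top a)$. Put $\gamma=(\theta,a)$ and $k=d+r$.

We observe $B$ judge labels and $n_c\ge0$ trusted labels, with $n=B+n_c\ge2$. Conditional on the selected comparisons, the labels are independent and

$$Y_j\sim\operatorname{Bernoulli}\{\sigma(v_j^\top\gamma)\},$$

where $v_j=(X_j,W_j)$ for a judge label and $v_j=(X_j,0)$ for a trusted label. Let $V$ have rows $v_j^\top$, and assume $\Sigma=V^\top V\succ0$. The parameter set is $\Gamma_b=\{\gamma:\|V\gamma\|_\infty\le b\}$ for a known $b>0$.

**Performance metric.** Each prompt $s$ has a finite response set, features $\phi(s,y)$, and a full-support reference policy. For a temperature $\tau>0$, let

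$$\pi_\theta(y\mid s)\propto\pi_{\rm ref}(y\mid s)e^{\phi(s,y)^\top\theta/\tau}.$$

The policy regret of an estimate $T$ is

$$D_F(\theta,T)=\tau\,\mathbb E_s\operatorname{KL}\{\pi_T(\cdot\mid s)\,\|\,\pi_\theta(\cdot\mid s)\}.$$

Its curvature is $G(\theta)=\tau^{-1}\mathbb E_s\operatorname{Cov}_{\pi_\theta}\phi(s,y)$.

**The design criterion.** The score, information, and NAOD value are

$$U(\gamma)=V^\top\{Y-\sigma(V\gamma)\},\qquad \mathcal I(\gamma)=\sum_j\sigma'(v_j^\top\gamma)v_jv_j^\top,$$

$$\Phi(\gamma)=\tfrac12\operatorname{tr}\{\operatorname{diag}(G(\theta),0)\,\mathcal I(\gamma)^{-1}\}.$$

We use total information, so $B\Phi$ corresponds to the constant $\Phi_\kappa(\xi)$ of Du et al. (2026).

**Leverage.** Define the evaluation contrasts $g_{syy'}=(\phi(s,y)-\phi(s,y'),0)/\tau\in\mathbb R^k$, and set

$$h=\max_jv_j^\top\Sigma^{-1}v_j,\qquad h_e=\sup_{s,y,y'}g_{syy'}^\top\Sigma^{-1}g_{syy'}.$$

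The leverages $v_j^\top\Sigma^{-1}v_j$ sum to $k$. Hence $h\ge k/n$, with equality when they are all equal.

## 4 Attaining the Design Criterion

### 4.1 Complex-Weighted Estimation

Draw an angle $\varphi$ with density $(1+\cos\varphi)/(2\pi)$ on $(-\pi,\pi)$, and put $w=2e^{\mathrm i\varphi}$. Direct integration gives $\mathbb Ew=1$ and $\mathbb Ew^m=0$ for all $m\ge2$. Therefore, if $f$ is holomorphic on $\{|\zeta|<3\}$,

$$\mathbb Ef(w)=f(0)+f'(0).\tag{1}$$

With independent weights of this law, consider the equation

$$\sum_jw_jv_j\{Y_j-\sigma(v_j^\top x)\}=0,\qquad x\in\mathbb C^k.\tag{2}$$

Where a solution is holomorphic in $w_j$, identity (1) makes its average affine in $Y_j$. We can then replace $Y_j$ by its mean without changing the expectation. After all labels are replaced, $\gamma$ solves (2) for every choice of weights. Appendix B shows that the required holomorphy holds with high probability at each replacement.

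To compute the solution, define

$$\mu=\tfrac12\sigma'(b+3),\qquad \varpi(z)=z\Big(1-\frac{b+2}{|z|}\Big)_+,\qquad M=\lceil400\mu^{-2}\log n\rceil,$$

with $\varpi(0)=0$. One *run* draws $w_1,\dots,w_n$, starts at $x_0=0$, and performs $M$ steps

$$x_{m+1}=\Psi_w(x_m):=x_m+\frac\mu4\Sigma^{-1}\sum_jv_j\big[w_j\{Y_j-\sigma(v_j^\top x_m)\}-\varpi(v_j^\top x_m)\big].\tag{3}$$

The run returns zero if some iterate has $\|\operatorname{Im}Vx_m\|_\infty>1$ or if $\|Vx_M\|_\infty>b+2$. Otherwise it returns $\operatorname{Re}x_M$.

The estimator $\widehat\gamma=(\widehat\theta,\widehat a)$ averages $N=\lceil1/h\rceil$ runs on the same labels with independent weights. For fixed $b$, it takes $O(nk^2+nkh^{-1}\log n)$ operations.

### 4.2 Finite-Sample Policy Risk and Minimax Optimality

**Theorem 4.1 (Uniform finite-sample attainment).** *There are constants $c,C>0$, depending only on $b$, such that the following hold for every design with $h\log n\le c$ and every $\gamma\in\Gamma_b$.*

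1. *The bias satisfies $\|\Sigma^{1/2}(\mathbb E_\gamma\widehat\gamma-\gamma)\|\le n^{-20}$.*
2. *The remainder $\mathcal R=\widehat\gamma-\gamma-\mathcal I(\gamma)^{-1}U(\gamma)$ satisfies $\mathbb E_\gamma\mathcal R\mathcal R^\top\preceq Ch\,\mathcal I(\gamma)^{-1}$.*
3. *The mean squared error satisfies*
$$\mathbb E_\gamma(\widehat\gamma-\gamma)(\widehat\gamma-\gamma)^\top\preceq(1+Ch)\,\mathcal I(\gamma)^{-1}.$$
4. *If $h_e\le1$, then*
$$\mathbb E_\gamma D_F(\theta,\widehat\theta)\le\big(1+Ch+C\sqrt{h_e}\big)\Phi(\gamma)+\tau n^{-20}.$$

The next theorem concerns a sequence of problems in which everything except $b$ may vary with $n$.

**Theorem 4.2 (Minimax policy risk in growing dimension).** *Suppose $h\log n\to0$ and $h_e\to0$. Let $\gamma_0\in\Gamma_b$ satisfy $\Phi(\gamma_0)>0$. Let $\mathcal N_n$ be sets whose probability under $\mathsf N(\gamma_0,R^2\mathcal I(\gamma_0)^{-1})$ tends to one for every fixed $R$. Then*

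$$\liminf_{n\to\infty}\ \inf_T\ \sup_{\gamma\in\mathcal N_n}\frac{\mathbb E_\gamma D_F(\theta,T)}{\Phi(\gamma)}\ge1.$$

*One admissible choice is $\gamma_0=0$ and $\mathcal N_n=\Gamma_b$.*

Suppose these conditions hold and $\inf_{\Gamma_b}\Phi\ge\tau n^{-19}$, so that the additive term in Theorem 4.1 is negligible. Then

$$\inf_T\sup_{\gamma\in\Gamma_b}\frac{\mathbb E_\gamma D_F(\theta,T)}{\Phi(\gamma)}\longrightarrow1,$$

and $\widehat\theta$ attains the limit. Appendices B and C give the proofs.

In the fixed-dimensional setting of Du et al. (2026), conditional on the features, both $h$ and $h_e$ are $O(1/n)$. Taking balls of radius $R_n/\sqrt n$, with $R_n\to\infty$ arbitrarily slowly, recovers their lower bound. Theorem 4.1 then gives attainment on the whole parameter set with relative excess $O(n^{-1/2})$, even when $n_c=0$. It applies equally when all selected comparisons are distinct.

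### 4.3 Leverage Control for Optimal Allocations

An optimal allocation need not have small leverage. Fix a finite set of judge types with features $u_i\in\mathbb R^k$. Let $\Sigma_c$ be the Gram matrix of the trusted rows, and suppose each trusted row satisfies $v_jv_j^\top\preceq h_c\Sigma_c$. Write $\mathcal I_\xi$ and $\Phi_\xi$ for the information and criterion when type $i$ receives the fractional count $B\xi_i$.

**Proposition 4.3 (Stabilized allocation).** *Fix $\gamma$ with all candidate and trusted logits in $[-b,b]$, an allocation $\xi$ with $\mathcal I_\xi\succ0$, and $\lambda\in(0,1/2]$. Let $\xi^D$ maximize $\log\det(\Sigma_c+B\sum_i\xi^D_iu_iu_i^\top)$ over allocations. Draw $B$ types independently from $(1-\lambda)\xi+\lambda\xi^D$. With probability at least $1-ke^{-c'\lambda^3B/k}$, the resulting design satisfies*

$$h\le\max\Big\{h_c,\frac{Ck}{\lambda B}\Big\},\qquad\Phi(\gamma)\le(1-\lambda)^{-2}\Phi_\xi(\gamma),$$

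*where $c',C>0$ depend only on $b$.*

If $k\log n=o(B)$ and $h_c\log n\to0$, take $\lambda=(k\log n/B)^{1/4}$. With probability tending to one, the design meets the leverage condition and loses only a factor $1+o(1)$ relative to $\xi$. In particular, $\xi$ may be the NAOD optimum.

## 5 A Sharp Threshold for Judge Feedback

Consider a judge whose log-odds deviations cancel on average. There are $L$ comparison types with judge logits

$$\eta_i=\theta+a_i,\qquad\sum_{i=1}^La_i=0,\qquad\eta\in[-b,b]^L.$$

Thus $d=1$, $k=L$, and $\theta=L^{-1}\sum_i\eta_i$. Trusted labels have mean $\sigma(\theta)$. Evaluation uses two responses with features $0$ and $1$, a uniform reference policy, and $\tau=1$.

Here $G(\theta)=\sigma'(\theta)$, so the human-only criterion is $1/(2n_c)$. Under uniform allocation, the judge adds effective information $B/\{L^{-1}\sum_i1/\sigma'(\eta_i)\}\ge B\sigma'(b)$. Hence

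$$\Phi(\gamma)\le\frac1{2\{n_c+4\sigma'(b)B\}}.\tag{4}$$

**Theorem 5.1 (Threshold at $k\log k$).** *There are constants $0<c_1<C_1$, depending only on $b$, with the following properties as $L\to\infty$ with $L^{1/2}\le n_c\le L^{3/2}$.*

1. *If every type receives $B/L\ge C_1\log L$ judge labels, then $\mathbb E_\gamma D_F(\theta,\widehat\theta)\le(1+o(1))\Phi(\gamma)$ uniformly over the model.*
2. *If $B\le c_1L\log L$, then for every fixed allocation,*
$$\inf_T\sup_{\eta\in[-b,b]^L}\mathbb E_\eta D_F(\theta,T)=\frac{1+o(1)}{2n_c}.$$

For example, take $\lfloor c_1\log L\rfloor$ labels per type and $n_c=\lceil\sqrt L\rceil$. Then $k/n$, $h$, and $h_e$ tend to zero, and $h\log n$ stays bounded. Yet by (4), the minimax risk exceeds $\sup\Phi$ by a factor at least of order $\sqrt L\log L$. The small constant in Theorem 4.1 therefore cannot be replaced by an arbitrary constant, whichever estimator is used. Appendix D gives the proof.

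## 6 Conclusion

The NAOD criterion remains attainable with a nearly linear number of reward and judge-deviation parameters. Over fixed designs, leverage of order $1/\log n$ is the boundary of this guarantee. Our results assume a correctly specified model and comparisons selected before their labels are seen. The constants, including the iteration count, are conservative and deteriorate with $b$, and we have not evaluated the estimator numerically. Outcome-adaptive acquisition and learned representations remain to be studied in this regime.

# Appendix

## A Technical Foundations

### A.1 Notation and Standard Inequalities

The estimator is equivariant under linear changes of coordinates, so in Appendices A, B, and C.1 we take $\Sigma=I_k$. Then, for $x\in\mathbb C^k$,

$$\|Vx\|=\|x\|,\qquad\|Vx\|_\infty\le\sqrt h\,\|x\|,\qquad\|V^\top\|=1,\qquad\mathcal I(\gamma)\preceq I_k/4.$$

Transposes involve no conjugation. Scalar functions act coordinatewise, $\circ$ is the coordinatewise product, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. For real arguments, $\sigma'(u')\le e^{|u-u'|}\sigma'(u)$.

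Constants $C,c'$ depend only on $b$. We first choose a small $\epsilon=\epsilon(b)\le1/2$ and then choose the constant $c$ of Theorem 4.1. Put $\omega=n^{-50}$. For small $c$, each bound of the form $Cne^{-c'/h}$ below is at most $\omega$. Since $h\ge1/n$, a small $c$ also makes $n$ larger than any required constant.

We use four standard results.

**(F1) Matrix Bernstein** (Tropp, 2012, Theorem 1.4). Let $Z_j$ be independent centered symmetric $k\times k$ matrices with $\|Z_j\|\le K$ and $\|\sum_j\mathbb EZ_j^2\|\le K$. For $0<x\le1$, we have $\mathbb P\{\lambda_{\max}(\sum_jZ_j)\ge x\}\le ke^{-x^2/(3K)}$.

**(F2) Coordinate differences** (Boucheron et al., 2013, Theorems 3.1 and 6.7). Let $Y$ have independent binary coordinates, let $Y^j$ flip coordinate $j$, and put $\mathcal V=\sum_j\{f(Y^j)-f(Y)\}^2$ for real $f$. Then $\operatorname{Var}f\le\mathbb E\mathcal V$. If $\mathcal V\le K^2$ everywhere, then $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-x^2/(2K^2)}$.

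**(F3) Strong log-concavity** (Bobkov and Ledoux, 2000). Under a density $e^{-H}$ on an open convex set with $\nabla^2H\succeq I/2$, every real $K$-Lipschitz function satisfies $\|f-\mathbb Ef\|_{\psi_2}\le CK$.

**(F4) Van Trees** (Gill and Levit, 1995). Under a continuously differentiable prior density that vanishes at the boundary of its support and has Fisher information $J$, every bounded scalar estimator satisfies, for all $g$ and $a\ne0$,

$$\mathbb E(T-g^\top\gamma)^2\ge\frac{(g^\top a)^2}{a^\top\{\mathbb E\mathcal I(\gamma)+J\}a}.$$

### A.2 Concentration of the Weights

For deterministic $\lambda\in[0,1/4]^n$, put $A_\lambda(w)=\sum_j(w_j-1)\lambda_jv_jv_j^\top$. Applying (F1) with $K=h$ to both signs of the real and imaginary parts gives

$$\mathbb P\{\|A_\lambda(w)\|>\epsilon/2\}\le\omega.\tag{5}$$

Next, suppose $\mathbb P(w\in\mathcal A)\ge1/2$ and $f:\mathcal A\to\mathbb C$ is $K$-Lipschitz in Euclidean distance. Then

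$$\big\|\mathbf 1_{\mathcal A}\{f-\mathbb E(f\mid\mathcal A)\}\big\|_{\psi_2}\le CK.\tag{6}$$

To see this, extend the real and imaginary parts of $f$ to $K$-Lipschitz functions of all weights. The negative log density of each angle has second derivative $\frac12\sec^2(\varphi/2)\ge\frac12$, and the weights are $2$-Lipschitz in the angles. Thus (F3) applies. Finally, $|\mathbb E(f\mid\mathcal A)-\mathbb Ef|\le2\mathbb E|f-\mathbb Ef|\le CK$.

### A.3 Policy-Loss Comparisons

**Lemma A.1.** *Let $\pi,\pi'$ be positive distributions on a finite set. Put $\ell=\log(\pi'/\pi)$ and $Z=\ell-\mathbb E_\pi\ell$. Then*

$$\operatorname{KL}(\pi'\|\pi)\le\min\Big\{\tfrac12\mathbb E_\pi[Z^2e^{|Z|}],\ \max_y|Z_y|\Big\}.\tag{7}$$

*For every $\lambda>0$,*

$$\operatorname{KL}(\pi'\|\pi)\ge\frac{e^{-\lambda}}{4(1+\lambda^2)}\sum_{y,y'}\pi_y\pi_{y'}\min(|\ell_y-\ell_{y'}|,\lambda^2)^2.\tag{8}$$

*Proof.* Let $\pi^u\propto\pi e^{uZ}$. Its normalizing constant is at least one by Jensen's inequality. The divergence equals $\int_0^1u\operatorname{Var}_{\pi^u}(Z)\,du$, and $\operatorname{Var}_{\pi^u}(Z)\le\mathbb E_\pi[Z^2e^{|Z|}]$. It also equals $\mathbb E_{\pi'}Z-\log\mathbb E_\pi e^Z\le\max|Z|$. This proves (7).

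Put $Q=\mathbb E_\pi\min(|\ell|,\lambda)^2$. Then

$$\operatorname{KL}(\pi'\|\pi)=\mathbb E_\pi\int_0^\ell ue^u\,du\ge\tfrac12e^{-\lambda}Q.$$

In the sum in (8), pairs with $|\ell_y|,|\ell_{y'}|\le\lambda$ contribute at most twice the variance of $\ell$ clipped to $[-\lambda,\lambda]$, hence at most $2Q$. The other pairs have mass at most $2Q/\lambda^2$ and contribute at most $2\lambda^2Q$. ∎

## B Theory for the Complex-Weighted Estimator

We first define a localized solution of (2), used only in the analysis. We then bound its sensitivity to the labels, control its bias, and show that iteration (3) finds it.

### B.1 The Localized Solution

Fix a truth $\gamma\in\Gamma_{b+1}$; the larger set is needed in Section B.5. Write $\eta=V\gamma$, $p=\sigma(\eta)$, $t=\sigma'(\eta)$, and $\mathcal I=\mathcal I(\gamma)\succeq t_0I_k$, where $t_0=\sigma'(b+1)$.

On the strip $\mathcal S=\{|\operatorname{Im}z|\le1\}$, the functions $\sigma,\sigma',\sigma''$ are holomorphic and bounded. Take a smooth cutoff $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Define

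$$\rho_j(z)=\chi(|z|/\epsilon)\{\sigma(\eta_j+z)-p_j-t_jz\},$$

extended by zero for $|z|\ge2\epsilon$. With real derivatives on $\mathbb C\cong\mathbb R^2$ and constants independent of $\epsilon$,

$$|\rho_j|\le C,\qquad\|D\rho_j(z)\|\le C\min(|z|,\epsilon),\qquad\|D^2\rho_j\|\le C.\tag{9}$$

Call $w\in\mathbb C^n$ *admissible* if $\|w\|_\infty\le3$ and $\|A_t(w)\|\le\epsilon$. For such $w$ and $e\in[-1,1]^n$, consider

$$\sum_jw_jv_j\{e_j-t_jv_j^\top\delta-\rho_j(v_j^\top\delta)\}=0.\tag{10}$$

Equivalently,

$$\mathcal I\delta+\Lambda_w(\delta)=V^\top(w\circ e),\qquad\Lambda_w(x)=A_t(w)x+V^\top\{w\circ\rho(Vx)\}.\tag{11}$$

For small $\epsilon$, the map $\Lambda_w$ is $(t_0/2)$-Lipschitz. By the contraction principle, $\mathcal I+\Lambda_w$ is a bijection with a $(2/t_0)$-Lipschitz inverse. So (10) has a unique solution $\delta(w,e)$, with $\delta(w,0)=0$ and $\|\delta(w,e)\|\le C\sqrt n$.

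Let $z=V\delta(w,e)$, and let $w'$ also be admissible. Substituting $\delta(w,e)$ into the equation for $(w',e')$ gives

$$\|\delta(w',e')-\delta(w,e)\|\le C\Big\|V^\top\big[(w'-w)\circ\{e-t\circ z-\rho(z)\}+w'\circ(e'-e)\big]\Big\|.$$

This has three consequences.

- **(S1)** Changing one coordinate of $e$ moves $\delta$ by at most $C\sqrt h$.
- **(S2)** Changing one pair $(w_j,e_j)$ moves $\delta$ by at most $C\sqrt h\,(1+|z_j|)$.
- **(S3)** Changing $w$ to $w'$ moves $\delta$ by at most $C(1+\|z\|_\infty)\|w-w'\|$.

### B.2 Sensitivity to the Labels

**Lemma B.1.** *Fix an admissible $w$ and $e\in[-1,1]^n$. For each $j$, let $e^j\in[-1,1]^n$ differ from $e$ at most in coordinate $j$. Put $\delta=\delta(w,e)$ and $\Delta_j=\delta(w,e^j)-\delta$. For every $u\in\mathbb R^k$,*

$$\sum_j|u^\top\Delta_j|^2\le C\|u\|^2,\tag{12}$$

$$\sum_j\big|u^\top\{\Lambda_w(\delta+\Delta_j)-\Lambda_w(\delta)\}\big|^2\le C\Big\{\|A_t(w)u\|^2+\sum_l(v_l^\top u)^2|v_l^\top\delta|^2+h^2\|u\|^2\Big\}.\tag{13}$$

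*Proof.* Let $K$ be the operator norm of the map $a\mapsto\sum_ja_j\Delta_j$ on $\mathbb R^n$. For any real-linear $f:\mathbb C^k\to\mathbb C$, treating real and imaginary parts separately gives

$$\sum_j|f(\Delta_j)|^2\le2K^2\|f\|^2.\tag{14}$$

By (9) and Taylor's theorem,

$$\Lambda_w(\delta+\Delta_j)-\Lambda_w(\delta)=D\Lambda_w(\delta)\Delta_j+V^\top Q_{\cdot j},\qquad|Q_{lj}|\le C|v_l^\top\Delta_j|^2.\tag{15}$$

The absolute column sums of $Q$ are at most $Ch$ by (S1). Its absolute row sums are at most $ChK^2$ by (14). The squared operator norm is at most the product of these two bounds, so $\|Q\|\le ChK$.

Subtracting the two instances of (11) gives

$$\{\mathcal I+D\Lambda_w(\delta)\}\Delta_j=w_j(e^j_j-e_j)v_j-V^\top Q_{\cdot j}.$$

Hence $t_0K/2\le6+ChK$, and $K\le C$ for small $h$. Now (14) gives (12).

By (9) and the symmetry of $A_t(w)$, the functional $u^\top D\Lambda_w(\delta)$ has norm at most

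$$\|A_t(w)u\|+C\Big\{\sum_l(v_l^\top u)^2|v_l^\top\delta|^2\Big\}^{1/2}.$$

Together with (14), (15), and $\|Q\|\le Ch$, this proves (13). ∎

### B.3 Bias Cancellation

We insert the label noise one coordinate at a time, as in Lindeberg's replacement method. For $0\le j\le n$ and admissible $w$, let

$$\delta_j=\delta\big(w,(Y_1-p_1,\dots,Y_j-p_j,0,\dots,0)\big).$$

Set $\delta_j=0$ for other weights, and put $\beta_j(w)=\mathbb E_Y\delta_j$. By (12), (F2), and a union bound, for every fixed $w$,

$$\|u^\top(\delta_j-\beta_j)\|_{\psi_2}\le C\|u\|,\qquad\mathbb P_Y\{\|V(\delta_j-\beta_j)\|_\infty>\epsilon/4\}\le\omega.\tag{16}$$

Within the support of the weights, define

$$\mathcal W_0=\{\|A_t(w)\|\le\epsilon/2\},\qquad\mathcal W_j=\{w\in\mathcal W_{j-1}:\|V\beta_j(w)\|_\infty\le\epsilon/4\}.$$

**Lemma B.2.** *For $0\le j\le n$,*

$$\mathbb P(\mathcal W_j^c)\le(j+1)\omega,\qquad\|\mathbb E\delta_j\|\le j(n+1)\omega.\tag{17}$$

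*Moreover, $\delta_*=\mathbf 1_{\mathcal W_n}\delta_n$ satisfies $\|\mathbb E\delta_*\|\le n^{-47}$ and $\|u^\top\delta_*\|_{\psi_2}\le C\|u\|$ for every $u\in\mathbb R^k$.*

*Proof.* The case $j=0$ follows from (5) and $\delta_0=0$. Assume (17) at $j-1$.

*Step 1: the mean.* Condition on $(w_l)_{l\ne j}$ and $(Y_l)_{l<j}$. Let $f(\zeta,x)$ solve (10) with $w_j=\zeta$, $e_j=x$, $e_l=Y_l-p_l$ for $l<j$, and $e_l=0$ for $l>j$. Call the conditioned values *regular* if, for all $|\zeta|\le3$ and $x\in[-1,1]$, the weights are admissible and $\|Vf(\zeta,x)\|_\infty<\epsilon$.

Regularity holds whenever the actual sample satisfies $w\in\mathcal W_{j-1}$ and $\|V(\delta_{j-1}-\beta_{j-1})\|_\infty\le\epsilon/4$. Indeed, changing $w_j$ to $\zeta$ moves $A_t(w)$ by at most $5h/4$, and (S2) gives $\|Vf(\zeta,x)\|_\infty\le\epsilon/2+Ch$. By (16) and the induction hypothesis, regularity fails with probability at most $(j+1)\omega$.

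For regular values, the cutoff is inactive near $f(\zeta,x)$. There, equation (10) is holomorphic in $(\zeta,\delta)$ and has invertible Jacobian $-(\mathcal I+D\Lambda_w)$. The holomorphic implicit function theorem and uniqueness show that $f(\cdot,x)$ is holomorphic on $|\zeta|<3$.

At $\zeta=0$, the equation does not involve $x$. Thus $f_0=f(0,x)$ and the corresponding matrix $J=\mathcal I+D\Lambda_w(f_0)$ do not depend on $x$. Differentiation gives

$$\partial_\zeta f(0,x)=J^{-1}v_j\{x-t_jv_j^\top f_0-\rho_j(v_j^\top f_0)\}.$$

Since $\delta_j=f(w_j,Y_j-p_j)$ and $\delta_{j-1}=f(w_j,0)$, identity (1) yields

$$\mathbb E_{w_j}(\delta_j-\delta_{j-1})=(Y_j-p_j)J^{-1}v_j.$$

This has mean zero over $Y_j$. For nonregular values, (S1) gives $\|\delta_j-\delta_{j-1}\|\le C\sqrt h\le1$. Hence $\|\mathbb E(\delta_j-\delta_{j-1})\|\le(n+1)\omega$, which proves the second part of (17).

*Step 2: localization.* On $\mathcal W_{j-1}$, (S1) gives $\|V\beta_j\|_\infty\le\epsilon/4+Ch$. With (16) and $\|\delta_j\|\le C\sqrt n$, it follows that $\mathbb E_Y\|V\delta_j\|_\infty\le1$. Averaging (S3) over $Y$ therefore shows that $\beta_j$ is $C$-Lipschitz on $\mathcal W_{j-1}$, with $C$ independent of $j$. By Step 1,

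$$\|\mathbb E(\beta_j\mid\mathcal W_{j-1})\|\le2\{n(n+1)\omega+Cn^{3/2}\omega\}\le n^{-47}.$$

Each $v_l^\top\beta_j$ is $C\sqrt h$-Lipschitz on $\mathcal W_{j-1}$. Thus (6) and a union bound give $\mathbb P(\mathcal W_{j-1}\setminus\mathcal W_j)\le Cne^{-c'/h}\le\omega$. This completes the induction.

The bound on $\mathbb E\delta_*$ follows from (17) and $\|\delta_n\|\le C\sqrt n$. For the sub-Gaussian bound, write $\delta_*=\mathbf 1_{\mathcal W_n}(\delta_n-\beta_n)+\mathbf 1_{\mathcal W_n}\beta_n$. Apply (16) to the first term, and Step 2 with (6) to the second. ∎

### B.4 Convergence of the Iteration

The weights can have negative real parts, so convexity of the likelihood does not give convergence. We instead show that each iterate concentrates around a center that does not depend on the weights.

**Lemma B.3.** *With probability at least $1-n^{-48}$, one run returns a vector within $n^{-24}$ of $\gamma+\operatorname{Re}\delta_*$.*

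*Proof. Step 1: contraction near fixed centers.* On $\mathcal S$, the formula $\sigma'(z)=1/(2+2\cosh z)$ and the inequality $\cos1>1/2$ give

$$|\sigma'(z)|\le\tfrac12,\qquad\operatorname{Re}\sigma'(z)\ge\tfrac12\sigma'(\operatorname{Re}z).$$

The real Jacobian of $\varpi$ vanishes for $|z|<b+2$. For $|z|>b+2$, it is symmetric with eigenvalues $1$ and $1-(b+2)/|z|$. Both exceed $\mu$ when $|z|\ge b+3$, while $\operatorname{Re}\sigma'(z)\ge\mu$ when $|z|\le b+3$. Integrating along segments shows that $\widetilde\sigma=\sigma+\varpi$ is $2$-Lipschitz on $\mathcal S$ and satisfies

$$\operatorname{Re}\big[\overline{(z-z')}\{\widetilde\sigma(z)-\widetilde\sigma(z')\}\big]\ge\mu|z-z'|^2.$$

Expanding the square, for $Vx,Vx'\in\mathcal S^n$,

$$\Big\|x-x'-\frac\mu4V^\top\{\widetilde\sigma(Vx)-\widetilde\sigma(Vx')\}\Big\|\le(1-\mu^2/8)\|x-x'\|.\tag{18}$$

For $\alpha,\alpha'\in\mathbb R^n$, let $\lambda(\alpha,\alpha')=\int_0^1\sigma'\{\alpha'+u(\alpha-\alpha')\}\,du\in[0,1/4]^n$. Suppose

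$$\|Vx-\alpha\|_\infty\le\epsilon,\qquad\|Vx'-\alpha'\|_\infty\le\epsilon,\qquad\|A_{\lambda(\alpha,\alpha')}(w)\|\le\epsilon.$$

The divided difference of $\sigma$ between $v_j^\top x$ and $v_j^\top x'$ is then within $C\epsilon$ of $\lambda_j(\alpha,\alpha')$. Consequently,

$$\big\|V^\top[(w-1)\circ\{\sigma(Vx)-\sigma(Vx')\}]\big\|\le C\epsilon\|x-x'\|,$$

with $C$ independent of $\epsilon$. Combining this with (18), for small $\epsilon$,

$$\|\Psi_w(x)-\Psi_w(x')\|\le(1-\mu^2/16)\|x-x'\|.\tag{19}$$

Since $\sigma$ is bounded on $\mathcal S$, we also have $\|\Psi_w(x)-\Psi_{w'}(x)\|\le C_2\|w-w'\|$ for a constant $C_2$. Put $K=16C_2/\mu^2$.

*Step 2: concentration of the iterates.* Fix $Y$. For $m\le M\le n$, we construct decreasing sets $\mathcal A_m$ with $\mathbb P_w(\mathcal A_m^c)\le3m\omega$, and real centers $\alpha_m$, such that on $\mathcal A_m$ the map $w\mapsto x_m$ is $K$-Lipschitz and $\|Vx_m-\alpha_m\|_\infty\le\epsilon$. At $m=0$, take all weights and $\alpha_0=0$.

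Given stage $m$, remove the weights for which $A_{\lambda(\alpha_m,\alpha_m)}$ or $A_{\lambda(\alpha_m,\eta)}$ has norm above $\epsilon$. By (5), this costs probability at most $2\omega$. On the remaining set, (19) shows that $x_{m+1}$ has Lipschitz constant at most $(1-\mu^2/16)K+C_2=K$.

By (6), after removing a further probability $\omega$, we have $\|Vx_{m+1}-\alpha\|_\infty\le\epsilon/2$ for some fixed $\alpha\in\mathbb C^n$. Call the remaining set $\mathcal A_{m+1}$. It has probability above $1/2$, and the law of $w$ is invariant under conjugation, so it contains a pair $w,\overline w$. Since $x_{m+1}(\overline w)=\overline{x_{m+1}(w)}$, we get $\|\operatorname{Im}\alpha\|_\infty\le\epsilon/2$. Taking $\alpha_{m+1}=\operatorname{Re}\alpha$ completes the construction.

*Step 3: the limit.* Suppose $w\in\mathcal A_M\cap\mathcal W_n$ and $\|V\delta_n\|_\infty\le\epsilon/2$. By (16), (17), and Step 2, this fails with probability at most $(3M+n+2)\omega\le n^{-48}$.

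At $x_*=\gamma+\delta_*$, the cutoff is inactive and $\varpi(Vx_*)=0$. Thus (10) gives $\Psi_w(x_*)=x_*$. Applying (19) with centers $\alpha_m$ and $\eta$ gives

$$\|x_M-x_*\|\le e^{-M\mu^2/16}(b+2)\sqrt n\le n^{-24}.$$

Neither rule for returning zero is triggered. ∎

### B.5 Proof of Theorem 4.1

Let $D$ average $\operatorname{Re}\delta_*$ over the $N\le n$ runs. By Lemma B.3, there is an event $\mathcal G$ of probability at least $1-n^{-47}$ on which $\|\widehat\gamma-\gamma-D\|\le n^{-24}$. The vectors $\widehat\gamma,\gamma,D$ always have norm at most $C\sqrt n$. Therefore

$$\big(\mathbb E\|\widehat\gamma-\gamma-D\|^2\big)^{1/2}\le n^{-22}.\tag{20}$$

**Bias.** Lemma B.2 and (20) prove part 1, throughout $\Gamma_{b+1}$.

**Linear expansion.** Fix a real unit vector $u$ and put $u'=\mathcal I^{-1}u$. Given $Y$, the runs are independent, so

$$\mathbb E\operatorname{Var}(u^\top D\mid Y)\le N^{-1}\mathbb E|u^\top\delta_*|^2\le Ch.$$

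By (11) and $|\mathbb E(w_j\mathbf 1_{\mathcal W_n})-1|\le2(n+1)\omega$,

$$\mathbb E_wu^\top\delta_*-u'^\top U=-\mathbb E_w\big[\mathbf 1_{\mathcal W_n}u'^\top\Lambda_w(\delta_n)\big]+O(n^{-47})$$

uniformly in $Y$. The left side has mean $O(n^{-47})$. By Jensen's inequality, (F2), and (13), the variance of the first term on the right is at most

$$C\Big\{\mathbb E\|A_t(w)u'\|^2+\sum_l(v_l^\top u')^2\,\mathbb E|v_l^\top\delta_*|^2+h^2\Big\}\le Ch.$$

Here we used Lemma B.2 and $\mathbb E\|A_t(w)u'\|^2=3\sum_jt_j^2\|v_j\|^2(v_j^\top u')^2$. With (20), these bounds give $\mathbb E(u^\top\mathcal R)^2\le Ch$. Since $u^\top\mathcal I^{-1}u\ge4$, part 2 follows.

**Mean squared error.** Let $\gamma\in\Gamma_b$ and let $a$ be a real unit vector. Define

$$q(x)=u^\top(\mathbb E_{\gamma+xa}\widehat\gamma-\gamma-xa).$$

For $|x|\le1$, we have $\gamma+xa\in\Gamma_{b+1}$, so $|q(x)|\le n^{-20}$. Differentiating the likelihood gives $q'(0)=\mathbb E[u^\top\mathcal R\;a^\top U]$ and

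$$|q''(x)|=\big|\mathbb E_{\gamma+xa}\big[u^\top\widehat\gamma\,\{(a^\top U)^2-a^\top\mathcal Ia\}\big]\big|\le C\sqrt n,$$

where $U$ and $\mathcal I$ in the last display are evaluated at $\gamma+xa$. Taylor's theorem at $x=n^{-10}$ gives $|q'(0)|\le n^{-9}$. Taking $a$ proportional to $u'$,

$$\mathbb E\{u^\top(\widehat\gamma-\gamma)\}^2\le u^\top\mathcal I^{-1}u+Cn^{-9}+Ch.$$

This proves part 3, because $h\ge1/n$.

**Policy risk.** Put $g_{sy}=\sum_{y'}\pi_\theta(y'\mid s)g_{syy'}$, so that $\|g_{sy}\|^2\le h_e\le1$. The variable in Lemma A.1 is $Z_y=g_{sy}^\top(\widehat\gamma-\gamma)$. Lemma B.2 and the triangle inequality give $\|\mathbf 1_{\mathcal G}Z_y\|_{\psi_2}\le C\|g_{sy}\|$. Using $e^x\le1+xe^x$ for $x\ge0$,

$$\mathbb E[\mathbf 1_{\mathcal G}Z_y^2e^{|Z_y|}]\le\mathbb EZ_y^2+C\|g_{sy}\|^3\le\big(1+Ch+C\sqrt{h_e}\big)\,g_{sy}^\top\mathcal I^{-1}g_{sy}.$$

Off $\mathcal G$, the second bound in (7) is at most $C\sqrt n$. Part 4 now follows from (7) and the identity

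$$\Phi(\gamma)=\frac\tau2\,\mathbb E_s\sum_y\pi_\theta(y\mid s)\,g_{sy}^\top\mathcal I^{-1}g_{sy}.\qquad∎$$

## C Minimax Risk and Comparison Selection

### C.1 Proof of Theorem 4.2

Fix $R>1$, put $\mathcal I_0=\mathcal I(\gamma_0)$, and draw $\gamma\sim\mathsf N(\gamma_0,R^2\mathcal I_0^{-1})$. Expectations include this prior. All $o(1)$ terms are for fixed $R$ and are uniform over estimators and triples $(s,y,y')$.

Each $v_j^\top(\gamma-\gamma_0)$ has variance $O(R^2h)$. A union bound shows that $\|V(\gamma-\gamma_0)\|_\infty\le(h\log n)^{1/4}$ with probability tending to one. This proves the last assertion of the theorem and lets us intersect $\mathcal N_n$ with this event. Then $\mathcal I(\gamma)\succeq(1-o(1))\mathcal I_0$ on $\mathcal N_n$. Gaussian exponential moments also give $\mathbb E\mathcal I(\gamma)\preceq(1+o(1))\mathcal I_0$.

For a triple, write

$$g=g_{syy'},\qquad\varsigma^2=g^\top\mathcal I_0^{-1}g\le Ch_e,\qquad P_\gamma=\pi_\theta(y\mid s)\pi_\theta(y'\mid s).$$

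The pairwise formula for a covariance gives

$$\Phi(\gamma)=\frac\tau4\,\mathbb E_s\sum_{y,y'}P_\gamma\,g^\top\mathcal I(\gamma)^{-1}g.\tag{21}$$

Moreover,

$$\frac{\pi_{\theta_0}(y\mid s)}{\pi_\theta(y\mid s)}=\sum_{y''}\pi_{\theta_0}(y''\mid s)\,e^{g_{sy''y}^\top(\gamma-\gamma_0)}.$$

Every exponent is centered Gaussian with variance $O(R^2h_e)$, so this ratio tends to one in $L^1$. By Jensen's inequality, its reciprocal is at most the exponential of a centered Gaussian with variance $O(R^2h_e)$. Hence $P_\gamma/P_{\gamma_0}\to1$ in probability and $\mathbb EP_\gamma\le(1+o(1))P_{\gamma_0}$. By (21),

$$\mathbb E[\mathbf 1_{\mathcal N_n}\Phi(\gamma)]\le(1+o(1))\Phi(\gamma_0).\tag{22}$$

Fix an estimator $T$, padded with zeros to lie in $\mathbb R^k$, and a triple with $\varsigma>0$. Let $\widetilde T$ be $g^\top T$ clipped to the interval $g^\top\gamma_0\pm R^2\varsigma$. Applying (F4) with $a=\mathcal I_0^{-1}g$ gives

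$$\mathbb E(\widetilde T-g^\top\gamma)^2\ge\frac{\varsigma^2}{1+R^{-2}+o(1)}.$$

Let $\mathcal E$ be the event that $\gamma\in\mathcal N_n$, $|g^\top(\gamma-\gamma_0)|\le R^2\varsigma$, and $P_\gamma\ge(1-1/R)P_{\gamma_0}$. Then $\mathbb P(\mathcal E^c)\le2e^{-R^2/2}+o(1)$. Since $\mathbb E(\widetilde T-g^\top\gamma)^4\le CR^8\varsigma^4$, the Cauchy–Schwarz inequality yields

$$\mathbb E[\mathbf 1_{\mathcal E}(\widetilde T-g^\top\gamma)^2]\ge(c_R-o(1))\varsigma^2,\qquad c_R=\frac1{1+R^{-2}}-CR^4e^{-R^2/4}.$$

For large $n$, we have $2R^2\varsigma\le R^{-2}$. On $\mathcal E$, therefore, $|\widetilde T-g^\top\gamma|\le\min\{|g^\top(T-\gamma)|,R^{-2}\}$. Apply (8) with $\lambda=1/R$, noting that $\ell_y-\ell_{y'}=g^\top(T-\gamma)$. Summing over triples with (21) gives

$$\mathbb E[\mathbf 1_{\mathcal N_n}D_F(\theta,T)]\ge\frac{e^{-1/R}(1-1/R)}{1+R^{-2}}\,(c_R-o(1))\,\Phi(\gamma_0).$$

The supremum of the risk ratio is at least this expectation divided by the left side of (22). Let $n\to\infty$ and then $R\to\infty$. ∎

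### C.2 Proof of Proposition 4.3

Let $\Sigma_D=\Sigma_c+B\sum_i\xi_i^Du_iu_i^\top$. As in the Kiefer–Wolfowitz equivalence theorem, first-order optimality gives

$$\max_iu_i^\top\Sigma_D^{-1}u_i\le\sum_i\xi_i^Du_i^\top\Sigma_D^{-1}u_i\le k/B.$$

The expected information $\mathcal J$ of the random design dominates both $(1-\lambda)\mathcal I_\xi$ and $\lambda\sigma'(b)\Sigma_D$. After conjugation by $\mathcal J^{-1/2}$, each sampled information matrix is positive semidefinite with norm at most $K=Ck/(\lambda B)$. Their expectations sum to at most $I_k$, so their centered versions satisfy the assumptions of (F1).

With the stated probability, therefore, $\mathcal I(\gamma)\succeq(1-\lambda)\mathcal J$. This proves the bound on $\Phi$. It also gives $\Sigma\succeq4\mathcal I(\gamma)\succeq2\lambda\sigma'(b)\Sigma_D$, which bounds the judge leverages. The trusted leverages are at most $h_c$ because $\Sigma\succeq\Sigma_c$. ∎

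## D The Threshold Construction

### D.1 Attainment Above the Threshold

In the coordinates $\eta$, judge rows are standard basis vectors, while trusted rows and nonzero evaluation contrasts are $\pm\mathbf 1/L$. Under uniform allocation, $\Sigma\succeq(B/L)I_L$. Thus $h\le L/B$ and $h_e\le1/B$.

Since $n\le2(B/L)L^{3/2}$, we have $h\log n\le3/(2C_1)+o(1)$. The effective information is at most $n/4$, so $\Phi\ge2\sigma'(b)/n$. For large $C_1$, Theorem 4.1 proves part 1 of Theorem 5.1.

Applied to the trusted labels alone, Theorem 4.1 gives risk at most $(1+o(1))/(2n_c)$. This is the upper bound in part 2.

### D.2 Impossibility Below the Threshold

**Moment-matched priors.** Put $x_*=\tanh(b/2)$ and $c_1=1/\{20\log(e/x_*)\}$. Let $m$ be the smallest odd integer above $2c_1\log L$. The set $\mathcal T$ of types with fewer than $m$ judge labels has size at least $L/2$.

Define $f(x)=\log\{(1+x)/(1-x)\}$ and $x_l=x_*(2l/m-1)$ for $0\le l\le m$. Let $\nu_0$ and $\nu_1$ put mass $2^{1-m}\binom ml$ on $f(x_l)\in[-b,b]$ for even and odd $l$, respectively.

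An $m$th finite difference annihilates polynomials of degree below $m$, and $\sigma(f(x))=(1+x)/2$. So the two priors induce the same joint law for any collection of fewer than $m$ labels.

For odd $m$,

$$f^{(m)}(x)=(m-1)!\{(1-x)^{-m}+(1+x)^{-m}\}\ge2(m-1)!.$$

By the mean value theorem for finite differences, the difference $\beta$ between the means of $\nu_1$ and $\nu_0$ satisfies, for large $L$,

$$\beta\ge2^{1-m}\Big(\frac{2x_*}m\Big)^m2(m-1)!\ge\frac4m\Big(\frac{x_*}e\Big)^m\ge L^{-1/8}.$$

**A hidden target shift.** Independently for each $i\in\mathcal T$, draw its judge labels from their common marginal law. Then draw $\eta_i^0$ and $\eta_i^1$ from the posteriors under $\nu_0$ and $\nu_1$. For $i\notin\mathcal T$, set $\eta_i^0=\eta_i^1=0$ and draw labels with mean $1/2$.

Fix $R\ge1$ and put $\Delta=R/\sqrt{n_c}$. Independently draw $u\in[0,\Delta]$ with density $(2/\Delta)\sin^2(\pi u/\Delta)$, whose Fisher information is $4\pi^2/\Delta^2$. Given $u$, draw independent Bernoulli switches $S_i$ with success probability

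$$q=\frac{uL}{|\mathcal T|\beta}\le\frac{2RL^{1/8}}{\sqrt{n_c}}=o(1).$$

Set $\eta_i=\eta_i^{S_i}$ and $\theta=L^{-1}\sum_i\eta_i$, and draw the trusted labels at $\theta$. Conditional on $\eta$, all labels have the model distribution. This construction therefore defines a prior on $[-b,b]^L$.

Put $\theta^0=L^{-1}\sum_i\eta_i^0$ and $\vartheta=\theta^0+u$. Then

$$\theta-\vartheta=\frac1L\sum_{i\in\mathcal T}\{S_i(\eta_i^1-\eta_i^0)-q\beta\}.$$

Given $u$, the summands are independent and centered, with variance at most $4b^2q$. Since $n_c\le L^{3/2}$,

$$n_c\,\mathbb E(\theta-\vartheta)^2\le8b^2R\sqrt{n_c}\,L^{-7/8}\longrightarrow0.\tag{23}$$

**Reduction to trusted labels.** In this model, $D_F(\theta,T)=\int_\theta^T(x-\theta)\sigma'(x)\,dx$. Hence

$$n_cD_F(\theta,T)\ge e^{-\Delta}\ell(\theta,T),\qquad\ell(\theta,T)=\frac{n_c}2\sigma'(\theta)\min(|T-\theta|,\Delta)^2.$$

The loss $\ell$ is at most $R^2/8$ and is $R^2\sqrt{n_c}$-Lipschitz in $\theta$. By Pinsker's inequality, the laws of the trusted sample at $\theta$ and $\vartheta$ have total variation distance at most $\sqrt{n_c}\,|\theta-\vartheta|/4$. So by (23), replacing $\theta$ by $\vartheta$ in both the loss and the trusted sample changes $\mathbb E\ell$ by $o(1)$, uniformly over estimators.

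After this replacement, condition on $\theta^0$ and all judge labels. These are jointly independent of $u$. Let $\widetilde T$ be $T$ clipped to $[\theta^0,\theta^0+\Delta]$, so that $|\widetilde T-\vartheta|\le\min(|T-\vartheta|,\Delta)$. By (F4), its conditional mean squared error is at least

$$\big\{n_ce^\Delta\sigma'(\theta^0)+4\pi^2/\Delta^2\big\}^{-1}.$$

Finally, $\sigma'(\vartheta)\ge e^{-\Delta}\sigma'(\theta^0)$ and $\sigma'(\theta^0)\ge\sigma'(b)$. Since the maximal risk dominates the Bayes risk,

$$\liminf_{L\to\infty}\ n_c\inf_T\sup_\eta\mathbb E_\eta D_F(\theta,T)\ge\frac1{2\{1+4\pi^2/(R^2\sigma'(b))\}}.$$

Letting $R\to\infty$ completes the proof of Theorem 5.1. ∎
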